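# Under Monotone Priors, Honest Active Surveying Requires Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *active surveying*, we query $t$ of $n$ binary labels to estimate the proportion of one class. The problem was proposed as one that can be solved well without learning the labels. We show that under positive dependence this ceases to be true once the survey must guarantee its answer.

Call a survey *honest* if it reports a 90% upper confidence bound that is valid for every labeling. Let $W$ be the expected distance, under the prior, between this bound and the true proportion. We provide two main results. First, suppose the prior is *monotone*: observing a nontarget never raises a target probability. Then the labels collected by any honest survey, however adaptive, classify the whole population with expected error $O(\sqrt t\,\log n\,(W+n^{-2}))$. Second, for ferromagnetic pairwise models with latent variables, the error is $O(\sqrt t\,W)$. For these models, an honest survey can beat the $t^{-1/2}$ rate of a random poll if and only if active learning achieves vanishing error on the same order of budget. We prove parallel results for unbiased surveys.

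## 1. Introduction

Garnett et al. (2012) introduced active surveying as an alternative to the usual goal of active learning. A pollster wants a single number, and a model of how opinions are correlated can tell her whom to ask. They argued that classification accuracy is a secondary concern here, because an excellent survey may leave most individual labels uncertain. They also broke with sampling practice by selecting respondents with deliberate bias.

If the prior is trusted completely, the first claim is clearly right. When the labels are independent fair coins, their average is known to within about $n^{-1/2}$ before anyone is asked. A published margin of error, however, is expected to hold for the population actually at hand. A random poll offers such a guarantee, with a margin of order $t^{-1/2}$. We would like to know when a model and adaptive queries can shrink this margin while keeping the guarantee.

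One method is well known: learn a classifier, then poll its mistakes. We show that for positively dependent labels, every method that substantially shrinks the margin must learn a classifier along the way. Our assumption on the prior is the first of the two conditions that Garnett et al. used to prune their search tree. We place no restriction on how the survey chooses its queries or computes its report, and its estimate may be biased.

For all priors meeting this condition, our bound loses a factor of $\log n$. We remove that factor for ferromagnetic models. These include Ising models with arbitrary fields, and Gaussian random fields on graphs with probit, logistic or noiseless links. Together with the known method, this gives, for every ferromagnetic prior,
$$
W^*(t)\ \ge\ \frac{B^*(t)}{80\sqrt t},
\qquad
W^*(2t)\ \le\ 8\sqrt{\frac{B^*(t)}{t}}+\frac{20}{t}. \tag{1}
$$
Here $W^*(t)$ is the best honest margin and $B^*(t)$ is the best Brier score achievable with $t$ queries. Neither power of $B^*$ can be improved.

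Sections 2 and 3 give definitions and discuss earlier work. Section 4 recalls how learning yields a survey. We prove the converse for monotone priors in Section 5 and sharpen it for ferromagnetic priors in Section 6. Section 7 shows by example that the assumptions matter and that both sides of (1) are attained.

## 2. Problem Definition

Let $\mathcal X$ be a set of $n$ points with labels $y\in\{0,1\}^{\mathcal X}$ drawn from a prior. The points with $y_x=1$ are *targets*, and we wish to estimate
$$F\triangleq\frac1n\sum_x y_x .$$
A *policy* makes at most $t\le n$ label queries, adaptively and possibly at random. Its choices depend only on its random seed and on earlier answers. The posterior given its history is therefore the prior conditioned on the observed labels $\mathcal D$. We write $p_x(\mathcal D)\triangleq\Pr(y_x=1\mid\mathcal D)$.

We measure what a policy has learned by its *Brier score*
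$$B\triangleq\mathbb E\Big[\frac1n\sum_x p_x(\mathcal D)\big(1-p_x(\mathcal D)\big)\Big].$$
The classifier that rounds each $p_x(\mathcal D)$ has expected error rate between $B$ and $2B$.

A *survey* is a policy that ends with a report. We consider two guarantees.

- An *honest* survey reports $U\in[0,1]$ with $\Pr(F\le U\mid y)\ge 9/10$ for every labeling $y$. Its *margin* is $W\triangleq\mathbb E|U-F|$.
- An *unbiased* survey reports $\hat F$ with $\mathbb E[\hat F\mid y]=F$ for every $y$. Its *risk* is $V\triangleq\mathbb E(\hat F-F)^2$.

The guarantees concern only the survey's own randomness, whereas $W$ and $V$ also average over the prior. A two-sided 90% confidence interval $\hat F\pm r$ gives an honest survey with $W\le\mathbb E r+\mathbb E|\hat F-F|$, so our lower bounds cover such intervals too.

A prior is *monotone* if
$$\Pr(y_x=1\mid\mathcal D,\,y_{x'}=0)\le\Pr(y_x=1\mid\mathcal D)$$
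whenever the conditioning events have positive probability. A target observation then moves every probability weakly up, and a nontarget observation moves every probability weakly down. Every law satisfying the FKG lattice condition is monotone. We do require a joint law. The $k$-NN rule of Garnett et al. obeys the displayed inequality but does not in general come from one.

## 3. Related Work

Garnett et al. (2012) minimize the posterior variance of $F$ without a validity constraint. Ma et al. (2012) prove submodularity for the same objective on Gaussian random fields.

The classical lower bound for unbiased surveys is due to Godambe & Joshi (1965). For independent labels with standard deviations $\sigma_x$, and a sample chosen without looking at the labels, it gives
$$V\ge\frac1t\Big(\frac1n\sum_x\sigma_x\Big)^2-\operatorname{var}F .$$
Mukerjee & Sengupta (1989) treat correlated populations for linear estimators. One can also apply the classical bound after conditioning on latent variables that make the labels independent. That measures only label noise, and it gives zero when the labels are noiseless. Our bounds instead involve the uncertainty that remains after $t$ queries.

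Upper bounds descend from the difference estimator (Cassel et al., 1976). Recent forms include prediction-powered and active inference (Angelopoulos et al., 2023; Zrnic & Candès, 2024; Wu et al., 2026). Closest in spirit is the work of Morimoto et al. (2025), who use an active learner to speed up mean estimation and give lower bounds for noisy threshold models. These works turn a good predictor into a good survey. We prove the reverse implication for each prior in a broad class.

Our proofs borrow several ideas. Bounding an honest confidence set by means of an indistinguishable alternative is standard (Low, 1997). Duminil-Copin et al. (2019) analyze monotone measures by revealing labels sequentially. Lemma 1 resembles the tampering attack of Austrin et al. (2014), which biases one function in proportion to its variance; monotonicity lets us bias all labels at once. Lemma 2 is the cluster swapping of Sheffield (2005); see also Cohen-Alloro & Peled (2017). The Cauchy–Schwarz step in (8) is that of O'Donnell & Servedio (2007).

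## 4. Surveying by Learning

We begin with the known direction, in the form that we will need.

**Proposition 1.** *For any prior, suppose a policy with $t$ queries has Brier score $B$. With $2t$ queries, there is an unbiased survey with $V\le B/t$ and an honest survey with $W\le 8\sqrt{B/t}+20/t$.*

*Proof.* Run the policy, form predictions $\hat y_x$, and draw $t$ more points uniformly with replacement. Let $\hat F$ be the population mean of $\hat y$ plus the sample mean of $y-\hat y$. This is unbiased, and with $\hat y_x=p_x(\mathcal D)$ its risk is at most $B/t$.

For the honest survey, round the predictions. Let $r$ be their error rate, so that $\mathbb Er\le2B$, and let $\hat r$ be the error rate in the sample. Given $y$ and $\mathcal D$, both $\hat F$ and $\hat r$ have variance at most $r/t$.

Put $c\triangleq20/t$. By Chebyshev's inequality, with probability at least $9/10$ both are within $\sqrt{cr}$ of their means. In that case $\sqrt r\le\sqrt{\hat r}+\sqrt c$, and so $F\le\hat F+\sqrt{c\hat r}+c$. Report this bound, clipped to $[0,1]$. Its margin is at most $(1+\sqrt{20})\sqrt{2B/t}+c$. $\square$

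## 5. The Need to Learn

Let us first consider independent fair labels. If we raise every target probability by a small multiple of $t^{-1/2}$, the proportion rises by the same amount, but $t$ queries can barely detect the change. An honest survey must allow for this, so its margin is at least of order $t^{-1/2}$ when $n$ is large.

With dependent labels the same perturbation may be easy to detect. If every point has a twin with the same label, for example, a survey can check whether twins still agree. We need a perturbation that passes whatever consistency checks the survey performs.

We will let the survey construct it for us. We run the survey repeatedly, generate each label when it is first requested, and tilt it slightly toward being a target. Monotonicity ensures that the tilts never work against one another. We then show that the distribution of the reports changes very little each time the number of runs doubles.

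**Theorem 1.** *Let the prior be monotone, and let $B$ be the Brier score of a survey with at most $t$ queries. If the survey is honest, then*
$$B\le 700\,\sqrt t\,\ln(2n)\,\big(W+n^{-2}\big).$$
*If it is unbiased, then*
$$B\le\tfrac12\big(1+\lceil\log_2(n/t)\rceil\big)\sqrt{tV}.$$

*Proof.* We first treat honest surveys. Set
$$\lambda\triangleq2\ln(2n)>1,\qquad k\triangleq\lceil576\lambda\rceil,\qquad J\triangleq\lceil\log_2(n/t)\rceil,\qquad \varepsilon\triangleq\frac1{40\lambda\sqrt t}.$$
Consider the following experiment on a single population. For $j=0,\dots,J$, stage $j$ consists of $k_j\triangleq2^jk$ runs of the survey with independent seeds. Each run sees only the answers to its own queries. Stage $J+1$ queries all remaining points.

Let $P$ be the law of the experiment when $y$ is drawn from the prior. Equivalently, when a point $x$ is first requested, it is made a target with probability $p=p_x(\mathcal D)$, where $\mathcal D$ contains every label revealed so far. Repeated requests receive the same answer.

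Let $Q$ be the same process, except that after the first run this probability is replaced by
$$q\triangleq p+\varepsilon p(1-p).$$
Here $p$ is still computed from the original prior. Let $M_1$ be the posterior mean of $F$ after the first run. The tilt raises the proportion by an amount governed by what that run failed to learn.

**Lemma 1.** $\mathbb E_Q[F-M_1]\ge\varepsilon B$.

To prove the lemma, fix $x$ and let $h(m)\triangleq m+\varepsilon m(1-m)$. We claim that $h(p_x(\mathcal D))$ is a submartingale under $Q$ after the first run.

Consider a query whose target probability is $p\in(0,1)$; other queries change nothing. It moves $m=p_x(\mathcal D)$ to $m^+$ if the answer is a target and to $m^-$ otherwise. By monotonicity, $g\triangleq m^+-m^-\in[0,1]$. Because $m=pm^++(1-p)m^-$,
$$q\,h(m^+)+(1-q)\,h(m^-)=h(m)+\varepsilon p(1-p)\big[h(m^+)-h(m^-)-g^2\big].$$
The bracket is nonnegative. Indeed $m^++m^--1\le1-g$, so
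$$h(m^+)-h(m^-)=g\big(1-\varepsilon(m^++m^--1)\big)\ge g\big(1-\varepsilon(1-g)\big)\ge g^2 .$$
At the end of the experiment, $h(p_x(\mathcal D))=y_x$. Thus $\mathbb E_Q\,y_x\ge\mathbb E\,h(p_x(\mathcal D_1))$, where $\mathcal D_1$ is the data from the untilted first run. Averaging over $x$ proves the lemma.

Next we compare $Q$ with $P$. Each tilted query multiplies the likelihood ratio $L=\mathrm dQ/\mathrm dP$ by $1+\varepsilon(y_x-p)$. Under $P$, this factor has conditional second moment at most $1+\varepsilon^2/4$. If an event $A$ is determined by an initial part of the experiment that reveals at most $N$ labels, Cauchy–Schwarz gives
$$Q(A)\le\sqrt{P(A)}\;e^{N\varepsilon^2/8}. \tag{2}$$

We use this to follow the reports from stage to stage. For $j\le J$, let $G_j$ be the empirical distribution function of the reports in stage $j$. Let $G_{J+1}(u)\triangleq\Pr(U\le u\mid y)$ be the exact distribution function of the report on the completed labeling.

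Under $P$, given $y$, the reports are independent draws from $G_{J+1}$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function based on $m$ independent draws has uniform error above $\eta$ with probability at most $2e^{-2m\eta^2}$. Define
$$A_j\triangleq\{\|G_j-G_{j+1}\|_\infty>\eta_j\},\qquad \eta_j\triangleq\varepsilon\sqrt{2t}+\tfrac1{12}\big(\tfrac34\big)^j,\qquad 0\le j\le J .$$
Comparing both functions with $G_{J+1}$, we have $P(A_j)\le4e^{-k_j\eta_j^2/2}$.

The event $A_j$ is determined by the end of stage $j+1$, when at most $4k_jt$ labels have been revealed. For $j=J$ this holds because $n\le2^Jt$. By (2),
$$Q(A_j)\le2\exp\Big(-\frac{k_j\eta_j^2}4+\frac{k_jt\varepsilon^2}2\Big)\le2e^{-\lambda(9/8)^j}.$$
Since $(9/8)^j\ge1+j/8$ and $\lambda>1$, these probabilities sum to at most $18e^{-\lambda}$. Also $J+1<1.5\lambda$, so
$$\sum_{j=0}^J\eta_j\le\frac{1.5\sqrt2}{40}+\frac13<0.4 .$$

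Let $b$ be the $\lceil k/2\rceil$-th smallest report of stage $0$, so that $G_0(b)\ge1/2$. If no $A_j$ occurs, then $G_{J+1}(b)>1/10$. Honesty now forces $F\le b$, because $F>b$ would imply $G_{J+1}(b)\le\Pr(U<F\mid y)\le1/10$. Hence
$$Q(F>b)\le18e^{-\lambda}. \tag{3}$$

It remains to compare $b$ with $M_1$. At least half the reports of stage $0$ are at least $b$, so $\mathbb E_P(b-F)_+\le2W$. If $U_1$ is the first report, Jensen's inequality gives $\mathbb E_P|M_1-U_1|\le W$. It follows that $\mathbb E_P(F-M_1)_+=\frac12\mathbb E_P|F-M_1|\le W$. Therefore
$$\mathbb E_P(b-M_1)_+\le3W. \tag{4}$$

To transfer (4) to $Q$, let $L$ be the likelihood ratio at the end of stage $0$. That stage reveals at most $N=kt$ labels, and $N\varepsilon^2\le1/\lambda<1$. Summing over its tilted queries,
$$\ln L\le\varepsilon\sum(y_x-p)\le\varepsilon\sum(y_x-q)+\tfrac14 .$$
Under $Q$, the last sum is a martingale whose increments lie in predictable intervals of length one. The Azuma–Hoeffding inequality gives
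$$Q(L>e)\le\exp\Big(-\frac{9}{8N\varepsilon^2}\Big)\le e^{-\lambda}.$$
As $(b-M_1)_+\le1$, we obtain
$$\mathbb E_Q(b-M_1)_+\le e\,\mathbb E_P(b-M_1)_++Q(L>e)\le3eW+e^{-\lambda}. \tag{5}$$

Combining Lemma 1 with (3) and (5),
$$\varepsilon B\le\mathbb E_Q(b-M_1)_++Q(F>b)\le3eW+\frac{19}{4n^2}.$$
Since $1/\varepsilon=80\sqrt t\ln(2n)$, the first claim follows.

For an unbiased survey no tilt is needed. Run it once. For $j=0,\dots,J-1$, let stage $j$ consist of $2^j$ further runs, and let stage $J$ query all remaining points. Every stage $j$ reveals at most $2^jt$ labels. It begins after $2^j$ runs, whose average report has risk $V/2^j$, so the expected posterior variance of $F$ at that time is at most $V/2^j$.

Let $M$ be the running posterior mean of $F$. Its increments $\Delta M$ are orthogonal, so by Cauchy–Schwarz
$$\mathbb E\sum_{\text{stage }j}|\Delta M|\le\sqrt{2^jt\cdot V/2^j}=\sqrt{tV}. \tag{6}$$
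Each answer moves all the $p_x$ in the same direction, so $|\Delta M|=\frac1n\sum_x|\Delta p_x|$. Each $p_x$ must travel from $p_x(\mathcal D_1)$ to $y_x$. Hence
$$2B=\mathbb E\,\frac1n\sum_x\big|y_x-p_x(\mathcal D_1)\big|\le\mathbb E\sum|\Delta M|\le(J+1)\sqrt{tV}.\qquad\square$$

## 6. Removing the Dependence on Population Size

We now remove the logarithm for a class containing the usual graph-based priors. Call a prior *ferromagnetic* if $y$ is a subvector of a finite real random vector $z$ whose density, with respect to a product of $\sigma$-finite measures, is proportional to $\prod_{uv}\psi_{uv}(z_u,z_v)$. The factors must be nonnegative and satisfy
$$\psi_{uv}(a,a')\,\psi_{uv}(b,b')\ge\psi_{uv}(a,b')\,\psi_{uv}(b,a')\qquad\text{for }a<b,\ a'<b'. \tag{7}$$
Such priors are monotone, because multivariate total positivity is preserved by taking marginals (Karlin & Rinott, 1980).

Examples include Ising models with nonnegative couplings and independent Beta–Bernoulli clusters. Another is a latent Gaussian field whose precision matrix has nonpositive off-diagonal entries, with labels drawn through any nondecreasing link.

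### 6.1. A reduction to independent clumps

Garnett et al. built their examples from *clumps*, which are sets of points that share a label. Every ferromagnetic prior decomposes into fair clumps in a way that retains its uncertainty.

**Lemma 2** (cluster swapping). *Let $y,y'$ be independent draws from a ferromagnetic prior. There is side information $\mathcal G$ that determines the set $\{x:y_x\ne y'_x\}$, the labels outside it, and a partition of it into clumps $C$. Given $\mathcal G$, there are independent fair signs $s_C$ with $y_x=1-y'_x=(1+s_C)/2$ for all $x\in C$.*

*Proof.* Extend $y,y'$ to independent copies $z,z'$, and reveal their coordinatewise minimum $a$ and maximum $b$. Where $a_u<b_u$, set $s_u=1$ if $z_u=b_u$ and $s_u=-1$ otherwise. The base measure of $(z,z')$ is invariant under swapping $z_u$ with $z'_u$. The conditional law of $s$ is therefore proportional to
$$\prod_{uv}\psi_{uv}(z_u,z_v)\,\psi_{uv}(z'_u,z'_v).$$

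If the copies agree at $u$ or at $v$, the factor for $uv$ does not depend on $s$. Otherwise, by (7), it equals $\alpha_{uv}+\beta_{uv}\mathbf 1[s_u=s_v]$ with $\alpha_{uv},\beta_{uv}\ge0$. Expanding the product expresses the law of $s$ as a mixture over sets of edges. Given the edge set, $s$ is uniform among the sign vectors that are constant on its connected components. Reveal this edge set too, and take as clumps the nonempty intersections of the components with $\mathcal X$. $\square$

### 6.2. A bound free of $n$

**Theorem 2.** *Let the prior be ferromagnetic, and let $B$ be the Brier score of a survey with at most $t$ queries. If the survey is honest, then $B\le80\sqrt t\,W$. If it is unbiased, then $B\le\sqrt{2tV}$.*

*Proof.* Run the survey once. The posterior is again ferromagnetic, since conditioning only restricts the base measures. Draw $y'$ from this posterior, conditionally independently of $y$, and apply Lemma 2. Include the history of the first run in $\mathcal G$. Define
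$$w_C\triangleq\frac{\operatorname{card}C}{n},\qquad d\triangleq\sum_Cw_C,\qquad v\triangleq\Big(\sum_Cw_C^2\Big)^{1/2}.$$
Then $\mathbb Ed=2B$, and $F=m+\frac12\sum_Cw_Cs_C$ for some $m$ determined by $\mathcal G$. Now run the survey a second time on $y$, with a fresh seed.

Suppose it is honest, and let $U$ be the second report. Fix $\mathcal G$. Let $P_0$ be the conditional law, and let $P_\varepsilon$ give the signs mean $\varepsilon\triangleq1/(5\sqrt t)$, still independently. Each query reveals at most one new sign. The Kullback–Leibler divergence between the two laws of the second run is thus at most $t\varepsilon^2$. By Pinsker's inequality, their total variation distance is below $0.15$.

Under either law, $F$ has variance at most $v^2/4$. Honesty and Chebyshev's inequality give
$$P_\varepsilon\big(U\ge m+\varepsilon d/2-2v\big)\ge\tfrac9{10}-\tfrac1{16},\qquad P_0(F\le m+2v)\ge\tfrac{15}{16}.$$
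Under $P_0$, both events occur with probability at least $0.9-\frac2{16}-0.15>\frac12$. Hence
$$\mathbb E\big[|U-F|\bigm|\mathcal G\big]\ge\tfrac12(\varepsilon d/2-4v),$$
and averaging gives $\varepsilon B\le2W+4\,\mathbb Ev$.

To bound $\mathbb Ev$, note that $F(y)-F(y')=\sum_Cw_Cs_C$ has conditional second moment $v^2$ and fourth moment at most $3v^4$. Hölder's inequality gives $\mathbb Ev\le\sqrt3\,\mathbb E|F(y)-F(y')|$. Both $F(y)$ and $F(y')$ are at expected distance $W$ from the first report, so $\mathbb Ev\le2\sqrt3\,W$. Therefore
$$B\le5(2+8\sqrt3)\sqrt t\,W\le80\sqrt t\,W .$$

Suppose instead that the survey is unbiased with $V<\infty$, and let $\hat F$ be the second report. Let $Z$ be the sum of the signs of the clumps touched by the second run, and let $N\le t$ be their number. Given $\mathcal G$, each newly revealed sign is fair, so $\mathbb E[Z\mid\mathcal G]=0$ and $\mathbb EZ^2=\mathbb EN$. The untouched signs remain fair given the run. Using this and then unbiasedness,
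$$\mathbb E[\hat FZ\mid\mathcal G]=\mathbb E\Big[\hat F\sum_Cs_C\Bigm|\mathcal G\Big]=\mathbb E\Big[F\sum_Cs_C\Bigm|\mathcal G\Big]=\frac d2 .$$
Let $M_1$ be the posterior mean of $F$ after the first run. The errors $\hat F-F$ and $F-M_1$ are orthogonal, so
$$B^2=\big(\mathbb E[(\hat F-M_1)Z]\big)^2\le\big(V+\mathbb E(F-M_1)^2\big)\,\mathbb EN. \tag{8}$$
The posterior mean has no greater risk than the first report, so the right-hand side is at most $2tV$. $\square$

Theorem 2 and Proposition 1 give (1) and the following equivalence.

**Corollary 1.** *For any sequence of ferromagnetic priors and budgets $t\to\infty$, the following are equivalent:*

1. *some policy with $O(t)$ queries has expected classification error $o(1)$;*
2. *some honest survey with $O(t)$ queries has margin $o(t^{-1/2})$;*
3. *some unbiased survey with $O(t)$ queries has risk $o(1/t)$.*

### 6.3. A connection to active search

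The same proof ties surveying to the other problem of Garnett et al. Let $S>0$ be the expected number of targets found by the Bayesian optimal search policy with $t$ queries. Let $B_0$ be the Brier score before any query.

**Corollary 2.** *Under a ferromagnetic prior, every unbiased survey with at most $t$ queries has $V+\operatorname{var}F\ge B_0^2/(2S)$.*

*Proof.* Omit the first run in the derivation of (8), so that $M_1=\mathbb EF$ and $B$ becomes $B_0$. A query touches a clump only if the queried point is a target in $y$ or in $y'$. The run is a search policy for $y$. It is also a randomized search policy for $y'$, of which it is independent. Hence $\mathbb EN\le2S$. $\square$

If all prior probabilities are at most $1/2$, then $B_0\ge\mathbb EF/2$. An unbiased report with standard deviation at most $\delta\,\mathbb EF$ is then possible only if optimal search finds at least $1/(8\delta^2)$ targets on average.

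## 7. Examples

### 7.1. The role of the assumptions

Some guarantee on the report is needed. With independent fair labels, the constant estimate $1/2$ has risk $1/(4n)$ and learns nothing.

Some condition on the prior is also needed. Divide the points into independent pairs, each containing exactly one target in a uniformly random position. Sample $m=t/2$ pairs with replacement. Report $1$ if some sampled pair contains two targets, and otherwise report $\min\{1,\frac12+\frac3{2m}\}$.

This survey is honest. Its report can be too low only if more than a fraction $3/m$ of the pairs contain two targets, and it then misses all of them with probability at most $e^{-3}$. Its margin is $O(1/t)$, yet $B\ge(1-t/n)/4$. For $n=t^2$ and large $t$, the conclusion of Theorem 1 fails.

### 7.2. Both sides of (1) are attained

Let a fraction $\rho\ge t^{-1/2}$ of the labels be independent fair coins, let the rest be certain nontargets, and take $n\ge2t/\rho$. Then $B^*(t)\ge\rho/8$.

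Sample $m=t/2$ points from each group, and let $\hat f$ be the sample mean of the coins. Report $1$ if a target appears in the second group. Otherwise report $\rho(\hat f+3/\sqrt m)+3/m$, clipped at $1$. On any labeling this fails with probability at most $1/36+e^{-3}<1/10$. Its margin is $O(\rho/\sqrt t)=O(B^*(t)/\sqrt t)$, so Theorem 2 is sharp for honest surveys up to its constant.

Now let the labels be independent with target probability $p\in[1/t,1/4]$, so that $B^*(t)\le p$. Raising $p$ by $\delta\triangleq\frac14\sqrt{p/t}$ changes the law of any run by at most $0.21$ in total variation, by Pinsker's inequality. As $n\to\infty$, the proportion concentrates under both laws. An honest report therefore exceeds $F$ by at least $\delta-o(1)$ with probability at least $0.69-o(1)$ under the prior. For large $n$ this gives $W^*(t)\ge\frac18\sqrt{B^*(t)/t}$, which matches Proposition 1.

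Both priors are ferromagnetic. The gap between the two powers of $B^*$ in (1) therefore cannot be closed using the Brier score alone.

## 8. Conclusion

We have shown that under a monotone prior, an honest survey whose margin is $o(1/(\sqrt t\log n))$ has already collected the labels needed to classify almost the whole population. For ferromagnetic priors, a margin of $o(t^{-1/2})$ is enough, and it is achievable exactly when active learning succeeds on the same order of budget. The same holds for the root mean squared error of unbiased surveys.

Our results concern the number of labels and do not address the cost of computing a good policy. We also do not know whether the logarithm in Theorem 1 is necessary for monotone priors that are not ferromagnetic.
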